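# Who Needs to Experiment in Strategic Pricing Games?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regret guarantees for competing firms that learn demand typically require every firm to explore. Yet a firm that best responds to past prices carries its rivals' experiments into its own price. This paper determines which firms need to experiment in the linear-demand game of Stern and Birge, when the $N$ firms use constrained least squares and time-invariant forecasts. For each nonempty set of experimenters, the cumulative squared error in prices and estimates, in the worst case over initial conditions and shock distributions, has order exactly $\sqrt T$ or exactly $T$. An algebraic criterion decides which.

If the other firms share a forecast rule, $\lceil N/2\rceil$ experimenters suffice in almost every market, and that many are needed when its cross-price effects are weak enough. A symmetric market of substitutes needs $N-1$. If the other firms instead average past prices over suitably separated horizons, one experimenter suffices, provided its price reaches every firm through a chain of cross-price effects. In a symmetric market of substitutes with horizons of at least $N$, learning is guaranteed exactly when no two non-experimenting firms share a horizon.

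**Keywords:** Dynamic pricing, competition, least squares, incomplete learning, free riding, controllability

## 1 Introduction

A firm that does not know its demand curve learns it by varying its price, and it pays for this in lost revenue. Stern and Birge [2018] study $N$ competing firms that each fit a linear demand model, best respond to a forecast of rival prices, and add a small random perturbation called dithering. If every firm dithers with variance of order $t^{-1/2}$, prices approach the full-information Nash equilibrium and the regret due to learning is $O(\sqrt T\log T)$. Their simulations indicate that prices can settle elsewhere when there is too little dithering.

Their model contains a reason why some firms might not need to dither at all. Forecasts are built from past prices, so one firm's perturbation reappears later in the prices of its rivals, and then in the prices of their rivals. A firm that never experiments still sees its own price move. We call such a firm a *follower*, and we ask which sets of firms can do the experimenting for the whole market.

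The difficulty is that these echoes are produced by the estimates they are supposed to correct. A wrong estimate can make two firms' prices move in proportion, and the data may then never expose the error.

We answer the question for forecast weights that are constant over time and least squares estimates that are minimized over the parameter set. The first part of the paper identifies the only obstruction. A *decoy* is a false parameter that predicts demand correctly at its own equilibrium prices and along all the echoes it generates. If there is no decoy, the cumulative squared error of all prices and estimates has order exactly $\sqrt T$, from every initial condition. This rate has no logarithmic factor, even though the followers never explore. If there is a decoy, the worst-case error is linear in $T$.

The second part determines when decoys exist. The answer depends on how the followers forecast as well as on the demand system.

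| Followers' forecasts | Market | Experimenters |
|---|---|---|
| A common rule | Firms on a line | One end firm suffices |
| A common rule | Almost every market | Any $\lceil N/2\rceil$ suffice, and no fewer if cross effects are weak enough |
| A common rule | Symmetric substitutes | $N-1$ are necessary and sufficient |
| Distinct averaging horizons, each at least $N$ | Symmetric substitutes | Any one firm suffices |
| Horizons at least $N$ and at least $2N$ apart | Any substitutes | One firm that reaches all others suffices |
| Horizons with distinct subset sums | Any signs | One firm that reaches all others suffices |

In a symmetric market of substitutes, two followers with the same rule already create decoys at which every firm earns more than at the Nash equilibrium.

Throughout, necessity means necessity for a guarantee. We show that a decoy can trap the market when demand is noiseless, and also under normal shocks when each firm's parameter set is a line segment. We do not claim that it traps the market under every parameter set and shock distribution.

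## 2 Literature Review

Incomplete learning under iterated least squares goes back to Lai and Robbins [1982]. For a monopolist, Harrison et al. [2012] study its causes. Remedies are given by den Boer and Zwart [2014] and by Keskin and Zeevi [2014], who also prove that worst-case regret of order $\sqrt T$ is unavoidable.

Under competition, the closest paper is Stern and Birge [2018]. Later guarantees use coordinated experiments (Yang et al. [2020]), exploration phases (Li et al. [2024]), or optimism. Bracale et al. [2025] take the last route and bound the cumulative squared distance to equilibrium by $O(\sqrt T\log T)$ for fixed $N$ under generalized linear demand. Light and Wang [2026] and Wu and Zeevi [2026] study how experiments interact with omitted rival prices. As far as we know, the square-root guarantees in this literature all ask each firm with unknown demand to explore. Our followers are correctly specified and purely myopic.

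Free riding on information is studied by Bolton and Harris [1999] and Jung et al. [2020], in bandit models where agents learn about common arms. In our model sales are private and each firm has its own parameters. A follower benefits only through the movement of prices.

Decoys are related to self-confirming equilibria (Fudenberg and Levine [1993], and Battigalli et al. [2018] for networks) and to closed-loop identification (Borkar and Varaiya [1979]). We borrow the term from Slivkins et al. [2025], who use an analogous notion to characterize the failure of a single greedy bandit algorithm. Identification through diminishing excitation is classical in adaptive control (Chen and Guo [1991]). Here the system that transmits the excitation is itself made of the firms' estimates.

Our least squares inequalities follow Lai and Wei [1982] and Hazan et al. [2007]. Section 5.1 uses the eigenvector test for controllability of Hautus [1969] and the known link between controllability and zero forcing (Monshizadeh et al. [2014]).

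## 3 Setup and Notation

There are $N\ge2$ firms. In period $t$ they publicly post prices $p_t\in P^N$, where $P=[\underline p,\overline p]$ and $0<\underline p<\overline p$. Write $x(p)=(1,p^\top)^\top$ and $x_t=x(p_t)$. Firm $i$ privately observes

$$d_{it}=\theta_i^\top x_t+\epsilon_{it}=\alpha_i+\beta_ip_{it}+\sum_{j\ne i}\gamma_{ij}p_{jt}+\epsilon_{it}.$$

The vectors $\epsilon_t$ are i.i.d. with mean zero and $\mathbb E\|\epsilon_t\|^4\le\sigma^4$. We stack the rows $\theta_i^\top$ as $\theta=[\alpha\ \ G]$. Here $G=-D+\Gamma$, where $D=\operatorname{diag}(-\beta_i)$ and $\Gamma=(\gamma_{ij})$ has zero diagonal. The corresponding parts of another parameter $\theta'$ carry primes. Norms are Euclidean or Frobenius unless marked, $\|v\|_A^2=v^\top Av$, and $e_i$ is the $i$th unit vector.

The true $\theta$ lies in the interior of a compact convex set $\Theta=\prod_i\Theta_i$ on which every $\beta_i$ is negative. Under a parameter $\vartheta$, the revenue-maximizing responses to $p$ are $a(\vartheta)+B(\vartheta)p$, where

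$$a=\tfrac12D^{-1}\alpha,\qquad B=\tfrac12D^{-1}\Gamma=\tfrac12(I+D^{-1}G).$$

As in Stern and Birge [2018], these responses lie in the interior of $P$ for all $\vartheta\in\Theta$ and $p\in P^N$. Firm $i$'s response ranges over an interval of length $(\overline p-\underline p)\sum_j|B_{ij}|$. Hence $\|B\|_\infty\le\rho$ on $\Theta$ for some $\rho\in(0,1)$. The Nash price vector $p^*(\vartheta)=(I-B)^{-1}a\in P^N$ is the unique solution of

$$\alpha+Gp=Dp. \tag{3.1}$$

The maps $a$, $B$ and $p^*$ are Lipschitz on $\Theta$. We abbreviate $p^*(\theta)$ to $p^*$.

**Forecasts.** Firm $i$ forecasts $p_t$ by $\sum_{\tau\ge1}\lambda_{i\tau}p_{t-\tau}$, with $p_t=p_0\in P^N$ for $t\le0$. The weights are nonnegative, sum to one, and decay geometrically. This covers Cournot adjustment, exponential smoothing, and the average over a *horizon* of $H_i$ periods. Put $\Lambda_\tau=\operatorname{diag}(\lambda_{i\tau})$, and fix $r\in(0,1)$ close enough to one that

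$$\rho\sum_\tau\lambda_{i\tau}r^{-\tau}\le1\quad\text{for all } i. \tag{3.2}$$

**Estimates.** Firm $i$ knows a compact convex set $\hat\Theta_i$ with $\theta_i\in\hat\Theta_i\subseteq\Theta_i$. It starts from a guess $\vartheta_{i1}\in\hat\Theta_i$ and sets

$$\vartheta_{i,t+1}=\arg\min_{v\in\hat\Theta_i}L_{it}(v),\qquad L_{it}(v)=\|v-\vartheta_{i1}\|^2+\sum_{s\le t}(d_{is}-v^\top x_s)^2.$$

Stern and Birge instead project the unconstrained estimate in the Euclidean norm. We avoid that projection because it can transfer error from an unexplored direction into an explored one.

**Prices.** A nonempty set $S$ of firms experiments, and the remaining firms form the set $F$ of followers. Prices obey

$$p_t=a(\vartheta_t)+\sum_{\tau\ge1}\Lambda_\tau B(\vartheta_t)p_{t-\tau}+\nu_t, \tag{3.3}$$

where $\nu_{it}=0$ for $i\in F$. For $i\in S$, the $\nu_{it}$ are independent of one another and of the shocks. They have mean zero and variance between $c_0/\sqrt t$ and $C_0/\sqrt t$, with $c_0>0$. They are bounded by the least distance from any best response to the boundary of $P$, so prices remain feasible. Let $\mathcal F_t$ be generated by $(\nu_s,\epsilon_s)_{s\le t}$.

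## 4 Efficient learning with partial experimentation

### 4.1 Measuring Regret

We measure errors in prices and estimates together:

$$R_T=\sum_{t=1}^T\mathbb E\left[\|p_t-p^*\|^2+\|\vartheta_t-\theta\|^2\right].$$

Up to a constant, $R_T$ bounds each firm's regret due to learning, $-\beta_i\sum_t\mathbb E(p_{it}-p_i^*)^2$, as defined by Stern and Birge. It likewise bounds the regret against best responses to the realized rival prices. We do not study their regret due to influence. The dithering alone makes $R_T$ at least a constant multiple of $\sqrt T$.

A *configuration* is a choice of the sets $\hat\Theta_i$, the initial values $\vartheta_1$ and $p_0$, and the shock distribution. We call $S$ **sufficient** at $\theta$ if the supremum of $R_T$ over configurations is $o(T)$. Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\theta$ and the other primitives, but not on time or the configuration.

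### 4.2 Conditions for Efficient Learning

Suppose the estimates are held at $\vartheta$. The response of prices to a perturbation $m$ periods earlier is $\Phi_m(\vartheta)$, where

$$\Phi_0=I,\qquad \Phi_m=\sum_{\tau=1}^m\Lambda_\tau B(\vartheta)\Phi_{m-\tau}. \tag{4.1}$$

By (3.2) and induction, $\|\Phi_m\|_\infty\le r^m$. Let $E_S$ have columns $e_s$ for $s\in S$, and put $K_k(\vartheta)=[\Phi_0E_S,\dots,\Phi_kE_S]$. Let $V(\vartheta)$ be the span of the columns of all the matrices $\Phi_m(\vartheta)E_S$.

**Definition 4.1.** A *decoy* is a parameter $\theta'\in\Theta\setminus\{\theta\}$ such that $\theta'x(p)=\theta x(p)$ for all $p\in p^*(\theta')+V(\theta')$.

The absence of decoys has a quantitative form.

**Lemma 4.2.** If there is no decoy, then $V(\theta)=\mathbb R^N$. Moreover, there are an integer $k$ and an open ball $\mathcal U$ around $\theta$ such that $K=K_k$ satisfies $KK^\top\succeq cI$ on $\mathcal U$, and

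$$\|(\vartheta-\theta)\,x(p^*(\vartheta))\|^2+\|(G(\vartheta)-G)K(\vartheta)\|^2\ge c\|\vartheta-\theta\|^2\quad\text{for all }\vartheta\in\Theta. \tag{4.2}$$

*Proof.* Suppose that $w\ne0$ is orthogonal to $V(\theta)$, and take $s\in S$. Then $w_s=0$. Define $\theta'$ by

$$\theta'x(p)=\theta x(p)+\eta\,e_sw^\top(p-p^*).$$

For small $\eta\ne0$ it lies in $\Theta$. It has the same $D$ as $\theta$ and, by (3.1), the same Nash prices. Since $B(\theta')$ agrees with $B(\theta)$ on $V(\theta)$, induction in (4.1) gives $V(\theta')=V(\theta)$. So $\theta'$ is a decoy, a contradiction.

Thus $K_k(\theta)$ has rank $N$ for some $k$. By continuity, $K_kK_k^\top\succeq cI$ on a ball $\mathcal U$, and this persists for larger $k$. On $\mathcal U$, the second term of (4.2) controls the error in the slopes, and the first then controls the error in the intercepts.

The left side of (4.2) is continuous in $\vartheta$ and nondecreasing in $k$. At each point of the compact set $\Theta\setminus\mathcal U$ it is positive for some $k$, because that point is not a decoy. By compactness, a single $k$ makes it positive on all of $\Theta\setminus\mathcal U$, and it is then bounded away from zero there. □

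The next lemma holds however little prices vary. Define

$$\pi_t=(\vartheta_t-\theta)x_t,\qquad \delta_t=\|\vartheta_{t+1}-\vartheta_t\|,\qquad b_t=\mathbb E\left[\|\pi_t\|^2+\delta_t^2\right],$$

$$\mathcal J_t=I+\sum_{s\le t}x_sx_s^\top,\qquad \ell_t=\log\det\mathcal J_t,\qquad M_{it}=\vartheta_{i1}-\theta_i+\sum_{s\le t}\epsilon_{is}x_s.$$

**Lemma 4.3.** For $0\le s<t$:

i. $\displaystyle\sum_{\tau=s+1}^tb_\tau\le C\sum_i\mathbb E\|M_{is}\|^2_{\mathcal J_s^{-1}}+C\,\mathbb E[\ell_t-\ell_s]$. In particular, $\sum_{\tau\le t}b_\tau\le C\log(t+1)$.

ii. $\mathbb E\|M_{it}-M_{is}\|^4_{\mathcal J_t^{-1}}\le C\left(1+\mathbb E(\ell_t-\ell_s)^2\right)$.

*Proof.* Put $h_t=x_t^\top\mathcal J_t^{-1}x_t=1-\det\mathcal J_{t-1}/\det\mathcal J_t$. Then $h_t<1$ and $h_t\le\ell_t-\ell_{t-1}$.

(i) Let $v=\vartheta_{i,t+1}-\vartheta_{it}$ and $g_{it}=L_{it}(\vartheta_{it})-L_{it}(\vartheta_{i,t+1})$. The first-order condition for $\vartheta_{i,t+1}$ gives $g_{it}\ge\|v\|^2_{\mathcal J_t}\ge\|v\|^2$. The first-order condition for $\vartheta_{it}$ gives $\nabla L_{i,t-1}(\vartheta_{it})^\top v\ge0$, so

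$$g_{it}\le2(\epsilon_{it}-\pi_{it})x_t^\top v-\|v\|^2_{\mathcal J_t}\le(\epsilon_{it}-\pi_{it})^2h_t.$$

Since $\pi_t$ is bounded and $\epsilon_t$ is independent of $(\pi_t,h_t)$, we have $\mathbb Eg_{it}\le C\,\mathbb Eh_t$.

Now let $U_{it}=L_{it}(\theta_i)-L_{it}(\vartheta_{i,t+1})\ge0$. The identity $L_{it}(\theta_i+v)=L_{it}(\theta_i)-2v^\top M_{it}+\|v\|_{\mathcal J_t}^2$, valid for all $v$, shows that $U_{it}\le\|M_{it}\|^2_{\mathcal J_t^{-1}}$. Also,

$$U_{it}-U_{i,t-1}=2\epsilon_{it}\pi_{it}-\pi_{it}^2+g_{it}.$$

Summing and taking expectations proves the first inequality. For the second, take $s=0$ and use $\ell_t\le C\log(t+1)$.

(ii) Put $q_\tau=\|M_{i\tau}-M_{is}\|^2_{\mathcal J_\tau^{-1}}$ and $\psi_\tau=x_\tau^\top\mathcal J_\tau^{-1}(M_{i,\tau-1}-M_{is})$. The Sherman–Morrison formula gives

$$q_\tau-q_{\tau-1}=-\frac{\psi_\tau^2}{1-h_\tau}+2\epsilon_{i\tau}\psi_\tau+\epsilon_{i\tau}^2h_\tau.$$

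Write $\sigma_i^2=\mathbb E\epsilon_{i\tau}^2$. Summing over $s<\tau\le t$,

$$q_t+\sum\psi_\tau^2\le2\sum\epsilon_{i\tau}\psi_\tau+\sum(\epsilon_{i\tau}^2-\sigma_i^2)h_\tau+\sigma_i^2\sum h_\tau.$$

The first two sums on the right are martingales, so $\mathbb E\sum\psi_\tau^2\le C\,\mathbb E\sum h_\tau$. Both martingales therefore have second moment at most $C\,\mathbb E\sum h_\tau$. Squaring the inequality proves (ii). □

The estimates thus move very little in total, which lets us compare prices with those of a market whose estimates are frozen. Fix $k$. Let $\tilde p_t$ be the price vector that would be posted in period $t+k$ if the estimates stayed at $\vartheta_t$ from period $t$ onward, with the same dithering. Put $\tilde x_t=x(\tilde p_t)$.

**Lemma 4.4.** The following bounds hold.

i. $\sum_{t\le T}\mathbb E\|p_t-p^*(\vartheta_t)\|^2\le C\sqrt T$.

ii. $\|x_{t+k}-\tilde x_t\|\le C\sum_{m=0}^{k-1}\delta_{t+m}$.

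iii. Let $\hat p_t=\mathbb E[\tilde p_t\mid\mathcal F_{t-1}]\in P^N$. Then $\mathbb E\|\tilde p_t-\hat p_t\|^2\le C/\sqrt t$. For every $\mathcal F_{t-1}$-measurable $v=(v_0,w)\in\mathbb R\times\mathbb R^N$,

$$\mathbb E\left[(v^\top\tilde x_t)^2\mid\mathcal F_{t-1}\right]\ge(v_0+w^\top\hat p_t)^2+\frac c{\sqrt t}\|w^\top K_k(\vartheta_t)\|^2.$$

*Proof.* (i) Let $y_t=\|p_t-p^*(\vartheta_t)\|_\infty$. By (3.3),

$$p_t-p^*(\vartheta_t)=\sum_\tau\Lambda_\tau B(\vartheta_t)\left(p_{t-\tau}-p^*(\vartheta_t)\right)+\nu_t.$$

For $\tau<t$, the bracket has maximum norm at most $y_{t-\tau}+C\sum_{m=1}^\tau\delta_{t-m}$. For $\tau\ge t$ it is bounded. Since $\sum_{\tau\ge m}\lambda_{i\tau}\le Cr^m$,

$$y_t\le\rho\max_i\sum_{\tau<t}\lambda_{i\tau}y_{t-\tau}+\eta_t,\qquad \eta_t=\|\nu_t\|+Cr^t+C\sum_{m=1}^{t-1}r^m\delta_{t-m}.$$

Induction with (3.2) gives $y_t\le\sum_{s=1}^tr^{t-s}\eta_s$. Young's convolution inequality, applied twice, yields

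$$\sum_{t\le T}y_t^2\le C+C\sum_{t\le T}\left(\|\nu_t\|^2+\delta_t^2\right).$$

Now take expectations and use Lemma 4.3(i).

(ii) The actual and frozen paths agree through period $t$. In period $t+m$, their distance in the maximum norm is at most $C\|\vartheta_{t+m}-\vartheta_t\|$ plus $\rho$ times their largest earlier distance. Induct on $m\le k$.

(iii) We have $\tilde p_t=\hat p_t+\sum_{m=0}^k\Phi_m(\vartheta_t)\nu_{t+k-m}$. These perturbations are independent of each other and of $\mathcal F_{t-1}$. Their coordinates in $S$ have variance between $c_0/\sqrt{t+k}$ and $C_0/\sqrt t$. □

**Proposition 4.5.** If there is no decoy, then

$$R_T\le C\sqrt T+C\sum_{t\le T}\sqrt t\,b_t\le C\sqrt T\log(T+1), \tag{4.3}$$

$$\mathbb P\left(\lambda_{\min}(\mathcal J_T)<c\sqrt T\right)\le CT^{-1/2}\log(T+1). \tag{4.4}$$

*Proof.* Take $k$ from Lemma 4.2 and apply (4.2) at $\vartheta_t$. Its first term is at most $2\|\pi_t\|^2+C\|p_t-p^*(\vartheta_t)\|^2$. By Lemma 4.4(iii), applied to each row of $\vartheta_t-\theta$, its second term has expectation at most

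$$C\sqrt t\,\mathbb E\|(\vartheta_t-\theta)\tilde x_t\|^2\le C\sqrt t\sum_{m=0}^kb_{t+m}.$$

The last step holds because $(\vartheta_t-\theta)\tilde x_t$ is within $C\sum_{m<k}\delta_{t+m}$ of $\pi_{t+k}$, by Lemma 4.4(ii). We also have

$$\|p_t-p^*\|\le\|p_t-p^*(\vartheta_t)\|+C\|\vartheta_t-\theta\|.$$

Sum over $t\le T-k$ and bound the last $k$ periods by a constant. Lemmas 4.3(i) and 4.4(i) then give (4.3).

For (4.4) we may assume $T\ge2k$. Put $\Sigma_t=\mathbb E[\tilde x_t\tilde x_t^\top\mid\mathcal F_{t-1}]$ and $Z_t=\tilde x_t\tilde x_t^\top-\Sigma_t$. With sums over $t\le T-k$,

$$\mathcal J_T\succeq\tfrac12\sum\Sigma_t+\tfrac12\sum Z_t-\sum\|x_{t+k}-\tilde x_t\|^2\,I.$$

When $\vartheta_t\in\mathcal U$, Lemma 4.4(iii) gives $\Sigma_t\succeq cT^{-1/2}I$. The expected number of periods with $\vartheta_t\notin\mathcal U$ is at most $CR_T$. By Markov's inequality and (4.3), this number exceeds $T/4$ with probability at most $CT^{-1/2}\log(T+1)$. Outside that event, $\sum\Sigma_t\succeq c\sqrt T\,I$.

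Next, $\mathbb E\|Z_t\|^2\le C/\sqrt t$ by Lemma 4.4(iii), and $Z_s$ and $Z_t$ are orthogonal in $L^2$ when $|t-s|>k$. Hence $\mathbb E\|\sum Z_t\|^2\le C\sqrt T$. The last sum has expectation at most $C\log(T+1)$. By the inequalities of Chebyshev and Markov, these two terms are smaller than any fixed positive multiple of $\sqrt T$, except with probability $CT^{-1/2}\log(T+1)$. □

### 4.3 Low Regret under Partial Dithering

We now remove the logarithm. The idea is that $R_T/\sqrt T$ controls the shape of $\mathcal J_T$, while the estimation error depends on that shape only logarithmically.

**Theorem 4.6.** If there is no decoy, then $c\sqrt T\le R_T\le C\sqrt T$ for every $T$ and every configuration.

*Proof.* The lower bound was noted in Section 4.1. Fix $n$ and put

$$\mu=3+\max_{0\le j\le n}2^{-j/2}R_{2^j}.$$

We show that $\mu\le C\log^3\mu$, with $C$ independent of $n$.

Let $x^*=x(p^*)$. For $T=2^j$, define

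$$J_j=\mathcal J_T,\qquad W_j=\sqrt T\,I+Tx^*x^{*\top}.$$

Let $\chi_j$ be the least $\chi\ge1$ with $\chi^{-1}W_j\preceq J_j\preceq\chi W_j$.

**Claim 1.** $\mathbb E(\chi_l\chi_j)^{1/8}\le C\mu$ for $l,j\le n$.

*Proof of Claim 1.* Let $T=2^j$ and $X=\sum_{t\le T}\|p_t-p^*\|^2$. Then

$$J_j\preceq(1+2X)I+2Tx^*x^{*\top},\qquad Tx^*x^{*\top}\preceq2J_j+2XI.$$

So $\chi_j\le C(1+X/\sqrt T)$ whenever $\lambda_{\min}(J_j)\ge c\sqrt T$. In all cases $\chi_j\le CT$, since both $J_j$ and $W_j$ lie between $I$ and $CTI$. By (4.4),

$$\mathbb E\chi_j^{1/4}\le C\mu+CT^{-1/4}\log(T+1)\le C\mu.$$

The Cauchy–Schwarz inequality gives the claim. †

Since $W_j\preceq2W_{j-1}$, we have $\ell_{2^j}-\ell_{2^{j-1}}\le(N+1)\log(2\chi_{j-1}\chi_j)$. The function $y\mapsto\log^2(3+y)$ is concave on $[0,\infty)$, so Claim 1 and Jensen's inequality give

$$\mathbb E\left(\ell_{2^j}-\ell_{2^{j-1}}\right)^2\le C\log^2\mu,\qquad1\le j\le n. \tag{4.5}$$

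**Claim 2.** $\mathbb E\|M_{i,2^j}\|^2_{J_j^{-1}}\le C\log^3\mu$ for all $i$ and all $j\le n$.

*Proof of Claim 2.* Write $M_{i,2^j}=\sum_{l=0}^jm_l$, where $m_0=M_{i1}$ and $m_l=M_{i,2^l}-M_{i,2^{l-1}}$. Lemma 4.3(ii) and (4.5) give $\mathbb E\|m_l\|^4_{J_l^{-1}}\le C\log^2\mu$ for $l\ge1$, and the same bound is immediate for $l=0$.

For $l\le j$ we have $J_l\preceq J_j$ and $W_l\preceq2^{-(j-l)/2}W_j$. Hence $J_j^{-1}\preceq\omega_lJ_l^{-1}$, where

$$\omega_l=\min\left\{1,\ 2^{-(j-l)/2}\chi_l\chi_j\right\}.$$

Since $\omega_l^2\le\omega_l^{1/8}$, Claim 1 gives $\mathbb E\omega_l^2\le\min\{1,C\mu2^{-(j-l)/16}\}$. By the Minkowski and Cauchy–Schwarz inequalities,

$$\begin{aligned}\left(\mathbb E\|M_{i,2^j}\|^2_{J_j^{-1}}\right)^{1/2}&\le\sum_{l=0}^j\left(\mathbb E\omega_l^2\right)^{1/4}\left(\mathbb E\|m_l\|^4_{J_l^{-1}}\right)^{1/4}\\&\le C\log^{1/2}\mu\sum_{d\ge0}\min\{1,C\mu2^{-d/16}\}^{1/4}\le C\log^{3/2}\mu.\qquad †\end{aligned}$$

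Lemma 4.3(i), Claim 2 and (4.5) now give

$$\sum_{2^{j-1}<t\le2^j}b_t\le C\log^3\mu,\qquad1\le j\le n.$$

Substituting in the first inequality of (4.3) gives $R_{2^j}\le C2^{j/2}\log^3\mu$ for $j\le n$. Thus $\mu\le C\log^3\mu$, so $\mu$ is bounded independently of $n$. Since $R_T$ increases in $T$, the theorem follows. □

When every firm experiments, $V(\vartheta)=\mathbb R^N$ for all $\vartheta$ and there is no decoy. For our estimator, Theorem 4.6 therefore also removes the logarithm from the rate in Theorem 4.7 of Stern and Birge.

### 4.4 Incomplete Learning

**Theorem 4.7.** Let $\theta'$ be a decoy.

i. Suppose that the shocks vanish, $\hat\Theta_i=\Theta_i$ for all $i$, $\vartheta_1=\theta'$ and $p_0=p^*(\theta')$. Then $\vartheta_t=\theta'$ for all $t$.

ii. Suppose that the shocks have any nondegenerate normal distribution and that each $\hat\Theta_i$ is the segment from $\theta_i$ to $\theta_i'$. Take any $\vartheta_1$ and $p_0$ such that, with positive probability, $(\theta_i'-\theta_i)^\top x_1\ne0$ for all $i$ with $\theta_i'\ne\theta_i$. Then, with positive probability, $\vartheta_t=\theta'$ for all $t\ge2$.

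In both cases $R_T$ grows linearly, and on the stated event prices converge in mean square to $p^*(\theta')$. If $D'\ne D$, then $p^*(\theta')\ne p^*$, so some firm's regret due to learning also grows linearly.

*Proof.* (i) As long as the estimates equal $\theta'$, prices lie in $p^*(\theta')+V(\theta')$. Then $L_{it}(\theta_i')=0$ for every $i$, so the next estimate is again $\theta'$.

(ii) We use a large early shock, as in Lai and Robbins [1982]. Put $\xi_{is}=(\theta_i'-\theta_i)^\top x_s$, and suppose that $\vartheta_s=\theta'$ for $2\le s\le t$. For $s\le t$,

$$p_s=p^*(\theta')+\sum_{\tau=2}^s\Phi_{s-\tau}(\theta')\nu_\tau+v_s, \tag{4.6}$$

where $v_s=p_s-p^*(\theta')$ for $s\le1$ and $v_s=\sum_\tau\Lambda_\tau B(\theta')v_{s-\tau}$ for $s\ge2$. By (3.2) and induction, $\|v_s\|_\infty\le(\overline p-\underline p)r^{s-1}$. Since $\theta'$ is a decoy, only $v_s$ contributes to $\xi_{is}$. Thus $|\xi_{is}|\le Cr^s$.

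Minimizing $L_{it}$ along the segment shows that $\vartheta_{i,t+1}=\theta_i'$ whenever

$$\sum_{s\le t}\epsilon_{is}\xi_{is}\ge\|\theta_i'-\theta_i\|^2+\sum_{s\le t}\xi_{is}^2.$$

Choose $C_1$ so that the event $\sum_{s\ge2}r^s\|\epsilon_s\|\le C_1$ has positive probability. For any $C_2$, consider also the event that $\epsilon_{i1}\xi_{i1}\ge C_2$ for all $i$ with $\theta_i'\ne\theta_i$. It has positive probability and is independent of the first event. If $C_2$ is large, then on their intersection the displayed inequality holds for all $t\ge1$, by induction.

Convergence of prices follows from (4.6) and $\|\Phi_m\|_\infty\le r^m$. Finally, if $p^*(\theta')=p^*$, then (3.1) gives $D'p^*=\theta'x(p^*)=\theta x(p^*)=Dp^*$. Prices are positive, so $D'=D$. □

By Theorems 4.6 and 4.7, **$S$ is sufficient if and only if there is no decoy**. The worst case of $R_T$ has order $\sqrt T$ or order $T$, and no intermediate rate occurs.

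## 5 Sufficient sets of experimenters

Definition 4.1 ranges over all false parameters. The next two lemmas connect it to the true cross-price effects. We use formal power series in $z$, and the *order* of a nonzero series is its lowest power of $z$. Let $f_i(z)=\sum_\tau\lambda_{i\tau}z^\tau$ and $\Lambda(z)=\operatorname{diag}(f_i(z))$. Subscripts $F$ and $S$ denote blocks.

**Lemma 5.1.** Let $\theta'$ be a decoy, and put $\tilde B=\frac12(I+D'^{-1}G)$. Let $Y(z)$ be the unique solution of

$$Y=\Lambda_{FF}(z)\left(\tilde B_{FS}+\tilde B_{FF}Y\right). \tag{5.1}$$

Then $w^\top Y=0$ for some nonzero $w\in\mathbb R^F$.

*Proof.* Since $\theta'\ne\theta$, we have $V(\theta')\ne\mathbb R^N$. Take $w\ne0$ orthogonal to $V(\theta')$. It vanishes on $S$.

On $V(\theta')$ we have $G'=G$, and hence $B(\theta')=\tilde B$. So $\Psi=\sum_m\Phi_m(\theta')E_Sz^m$ satisfies $\Psi=E_S+\Lambda(z)\tilde B\Psi$ and $w^\top\Psi=0$. Its block of rows $\Psi_S$ is invertible, because $\Psi_S(0)=I$. Take $Y=\Psi_F\Psi_S^{-1}$. Uniqueness holds because $\Lambda(0)=0$. □

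The off-diagonal entries of $\tilde B$ are the true $\gamma_{ij}$, with each row multiplied by a positive number. This is all we will use about $\tilde B$. The second lemma constructs decoys.

**Lemma 5.2.** Let $A$ be a nonempty set of followers with the same forecast weights. Suppose that $u$ and $w=-G^\top u$ both have support $A$, and that $w_i/u_i>0$ on $A$. For $\kappa>0$ and $i\in A$, put

$$D'_{ii}=\kappa\,w_i/u_i,\qquad\zeta_i=(D_{ii}-D'_{ii})/w_i.$$

For $i\notin A$, put $D'_{ii}=D_{ii}$ and $\zeta_i=0$. Suppose that $p'$ solves $\alpha+Gp'=D'p'$, and define $\theta'$ by

$$\theta'x(p)=\theta x(p)+\zeta\,w^\top(p-p').$$

If $\theta'\in\Theta$ and $D'\ne D$, then $\theta'$ is a decoy and $p^*(\theta')=p'\ne p^*$.

*Proof.* The matrix $G'=G+\zeta w^\top$ has diagonal $-D'$, so (3.1) gives $p^*(\theta')=p'$. Since $w^\top D'^{-1}=u^\top/\kappa$,

$$w^\top B(\theta')=\tfrac12\left(1+\frac{u^\top\zeta-1}{\kappa}\right)w^\top.$$

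The members of $A$ share their weights, so $w^\top\Lambda_\tau$ is also a multiple of $w^\top$. As $w^\top E_S=0$, induction in (4.1) shows that $w$ is orthogonal to $V(\theta')$. Thus $\theta'$ is a decoy, and $p'\ne p^*$ by Theorem 4.7. □

### 5.1 A Common Forecast Rule

Call a nonempty set $A$ of firms *insulated* if some real vector $u$ with support exactly $A$ satisfies

$$\sum_{i\in A}u_i\gamma_{ij}=0\quad\text{for every }j\notin A.$$

This means that the sales index $\sum_{i\in A}u_id_{it}$ does not depend on any outside price.

**Theorem 5.3.** Suppose that all followers use the same forecast weights.

i. If $S$ meets every insulated set, then $S$ is sufficient.

ii. Suppose that $S$ misses an insulated set and that $[\alpha\ \ {-D}]$ is interior to $\Theta$. Then, for all small $\varepsilon>0$, $S$ is not sufficient at $[\alpha\ \ {-D}+\varepsilon\Gamma]$. That market has a decoy whose prices differ from its Nash prices.

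Scaling $\Gamma$ does not change the insulated sets, so the condition is exact for weak cross effects.

*Proof.* (i) Suppose there is a decoy, and let $f$ be the followers' common series. Equation (5.1) gives

$$Y=\sum_{m\ge0}f^{m+1}\tilde B_{FF}^m\tilde B_{FS}.$$

The powers of $f$ have distinct orders, so $w^\top\tilde B_{FF}^m\tilde B_{FS}=0$ for all $m$. The complex vectors with this property form a nonzero subspace that is invariant under $\tilde B_{FF}^\top$. Take an eigenvector $v$ in this subspace and extend it by zeros on $S$. It is then a left eigenvector of $\tilde B$, with support $A\subseteq F$.

For $j\notin A$ we have $(v^\top\tilde B)_j=0$. This says that $\sum_{i\in A}u_i\gamma_{ij}=0$ for $u=D'^{-1}v$. Multiply $u$ by a complex number so that no entry on $A$ is purely imaginary, and take real parts. This shows that $A$ is insulated, a contradiction.

(ii) Let $A\subseteq F$ be insulated, with vector $u$. Then $w=Du-\varepsilon\Gamma^\top u$ vanishes outside $A$, and $w_i/u_i=D_{ii}+O(\varepsilon)$ on $A$. In Lemma 5.2, choose $\kappa\in\{1,1+\varepsilon\}$ so that $D'\ne D$. As $\varepsilon\to0$, we have $\zeta\to0$ and $p'\to\frac12D^{-1}\alpha$. Hence $\theta'\to[\alpha\ \ {-D}]$, and $\theta'\in\Theta$ for small $\varepsilon$. □

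One sufficient condition depends only on which cross effects are nonzero. Mark the firms in $S$. Whenever the price of a marked firm enters the demand of exactly one unmarked firm, mark that firm too. If all firms are eventually marked, $S$ is called a *zero forcing set*.

**Corollary 5.4.** Suppose that all followers use the same forecast weights.

i. Every zero forcing set is sufficient. In particular, if $\gamma_{ij}\ne0$ exactly when $|i-j|=1$, then firm 1 alone is sufficient.

ii. Suppose that every square submatrix of $\Gamma$ with disjoint row and column sets is nonsingular, as holds for almost every $\Gamma$. Then every $S$ with $|S|\ge N/2$ is sufficient. In the weakly coupled markets of Theorem 5.3(ii), no smaller set is sufficient.

*Proof.* (i) Suppose that an insulated set $A$ misses $S$. Its first member to be marked is marked by some $j\notin A$. Exactly one $i\in A$ then has $\gamma_{ij}\ne0$, which contradicts insulation.

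(ii) If $|A|\le N/2$, the rows of $\Gamma_{A,A^c}$ are independent, so $A$ is not insulated. If $|A|>N/2$, each row is a combination of the others. So for each $i\in A$ some left null vector has $u_i\ne0$, and a generic combination of these has support $A$. The insulated sets are therefore exactly the strict majorities. Apply Theorem 5.3. □

### 5.2 Different Forecast Horizons

Suppose now that follower $i$ averages the last $H_i$ periods, so that

$$f_i(z)=\frac{z(1-z^{H_i})}{H_i(1-z)}.$$

Say that firm $i$ is *reachable* from $S$ if there is a chain $i_0,\dots,i_m=i$ with $i_0\in S$ and $\gamma_{i_li_{l-1}}\ne0$ for $1\le l\le m$. If some firm is unreachable, then $V(\theta)\ne\mathbb R^N$, and Lemma 4.2 shows that there is a decoy. With suitably different horizons, this necessary condition is also sufficient.

**Theorem 5.5.** Suppose that every firm is reachable from $S$. Then $S$ is sufficient in each of the following cases.

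i. All $\gamma_{ij}\ge0$, and the followers' horizons are at least $N$ and pairwise at least $2N$ apart.

ii. Distinct sets of followers have distinct sums of horizons, as with $1,2,4,\dots$.

iii. The cross effects have the form $\gamma_{ij}=\phi_i\psi_j\ne0$ for all $i\ne j$, and the followers' horizons are distinct and at least $N$.

*Proof.* Suppose there is a decoy, and take $\tilde B$, $Y$ and $w$ from Lemma 5.1. Put $n=|F|<N$, $Q=\tilde B_{FF}$ and $H=\operatorname{diag}(H_i)_{i\in F}$.

(i) Let $\mathbf 1$ be the vector of ones, and set $v=\tilde B_{FS}\mathbf 1$, $y=Y\mathbf 1$ and $q=v+Qy$. Then $y_i=f_iq_i$ and

$$q=\sum_{m\ge0}\left(Q\Lambda_{FF}(z)\right)^mv.$$

Let $m_i\le n$ be the length of a shortest chain from $S$ to $i$. The coefficients of $q_i$ below $z^{m_i-1}$ vanish. The coefficient of $z^{m_i-1}$ is a sum of positive terms, one for each shortest chain, since such chains use no diagonal entry of $Q$. So $q_i$ is nonzero and has order at most $n-1$.

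With $\Xi=I+H^{-1}Q$, the equations $(1-z)y_i=z(1-z^{H_i})q_i/H_i$ become

$$(I-z\Xi)\,y=z\Big(H^{-1}v-\sum_{i\in F}H_i^{-1}z^{H_i}q_ie_i\Big).$$

Multiply on the left by $g^\top=w^\top(I-z\Xi)^{-1}$. Since $w^\top y=0$,

$$g^\top H^{-1}v-\sum_{i\in F}H_i^{-1}z^{H_i}q_ig_i=0. \tag{5.2}$$

By the Cayley–Hamilton theorem, the product of $g^\top$ with any constant vector is either zero or of order at most $n-1$. So the first term of (5.2), if nonzero, has order in $[0,n-1]$. The $i$th summand, if nonzero, has order in $[H_i,H_i+2n-2]$. These intervals are pairwise disjoint, so every term of (5.2) vanishes. Hence $g=0$, which contradicts $g(0)=w$.

(ii) Choose $i$ with $w_i\ne0$ and a shortest chain $i_0,\dots,i_m=i$ from $S$. Let $v$ be column $i_0$ of $\tilde B_{FS}$. Let $X=\operatorname{diag}(\xi_j)_{j\in F}$ consist of independent variables, and put

$$\Pi(\xi)=-\det\begin{pmatrix}I-XQ&Xv\\w^\top&0\end{pmatrix}=\det(I-XQ)\;w^\top(I-XQ)^{-1}Xv.$$

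Each variable occurs in one row of the matrix, so $\Pi$ is affine in each variable. It vanishes when we substitute $\xi_j=f_j(z)$. The products $\prod_{j\in A}f_j$ for $A\subseteq F$ have the distinct degrees $\sum_{j\in A}H_j$, so they are linearly independent. Thus $\Pi$ is the zero polynomial, and

$$\sum_{l\ge0}w^\top(XQ)^lXv=0.$$

The coefficient of $\xi_{i_1}\cdots\xi_{i_m}$ in this series is a sum over chains from $i_0$ that visit each of $i_1,\dots,i_m$ once. Firm $i_l$ is at distance $l$ from $S$, so only the original order is possible. The coefficient is therefore $w_i\prod_l\tilde B_{i_li_{l-1}}\ne0$, a contradiction.

(iii) Off the diagonal, $\tilde B_{ij}=\tilde\phi_i\psi_j$ with $\tilde\phi_i\ne0$. Let $y$ be the column of $Y$ for some $s\in S$, and put $\bar y=\psi_s+\sum_{j\in F}\psi_jy_j$. With $m_i=\tilde B_{ii}-\tilde\phi_i\psi_i$, equation (5.1) reads

$$y_i=f_i\,(\tilde\phi_i\bar y+m_iy_i).$$

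Since $\bar y(0)=\psi_s\ne0$, the relation $w^\top y=0$ gives $\sum_iw_i\tilde\phi_if_i/(1-m_if_i)=0$. With $\mu_i=1+m_i/H_i$,

$$\frac{f_i}{1-m_if_i}=\frac z{H_i}\cdot\frac{1-z^{H_i}}{1-\mu_iz+(\mu_i-1)z^{H_i+1}}=\frac z{H_i}\left(\frac1{1-\mu_iz}-z^{H_i}+O(z^{H_i+1})\right).$$

Putting $v_i=w_i\tilde\phi_i/H_i$, we obtain

$$\sum_{i\in F}\frac{v_i}{1-\mu_iz}=\sum_{i\in F}v_i\left(z^{H_i}+O(z^{H_i+1})\right).$$

Over a common denominator, the left side has a numerator of degree at most $n-1$. So it is either zero or of order at most $n-1$. The horizons are distinct, so the right side is nonzero and has order $\min\{H_i:v_i\ne0\}\ge N$. This is a contradiction. □

Distinct horizons alone are not enough in every market. Let $N=4$ and $S=\{1\}$, and let $\gamma_{21}$, $\gamma_{32}$ and $\gamma_{41}$ be the only nonzero cross effects. Take $(H_2,H_3,H_4)=(1,2,3)$. The followers' responses are proportional to $f_2$, $f_2f_3$ and $f_4$, and $3f_4=f_2+2f_2f_3$. So $V(\theta)\ne\mathbb R^4$, and there is a decoy.

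For symmetric markets the results combine into an exact rule.

**Corollary 5.6.** Let $\beta_i=\beta$ and $\gamma_{ij}=\gamma>0$ for all $i\ne j$.

i. If two followers have the same forecast weights, there are decoys arbitrarily close to $\theta$ at whose prices every firm charges more, and earns more in expectation, than at the Nash equilibrium.

ii. If all followers have the same weights, then $S$ is sufficient if and only if $|S|\ge N-1$.

iii. If the followers average over horizons of at least $N$, then $S$ is sufficient if and only if no two followers share a horizon.

*Proof.* Let $i$ and $j$ be followers with the same weights, and put $u=e_i-e_j$. Then $-G^\top u=(\gamma-\beta)u$. In Lemma 5.2, choose $\kappa$ so that $D'=D-\eta E$, where $E=e_ie_i^\top+e_je_j^\top$. For small $\eta>0$ this gives a decoy, which tends to $\theta$ as $\eta\to0$.

Its prices are $p'(\eta)=(2D-\Gamma-\eta E)^{-1}\alpha$. Their derivative at $\eta=0$ is

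$$\dot p=\sum_{m\ge0}B^m(2D)^{-1}Ep^*,$$

which is positive in every coordinate. Firm $l$'s expected revenue is stationary in its own price at $p^*$. Its derivative in $\eta$ is therefore $\gamma\,p_l^*\sum_{m\ne l}\dot p_m>0$. This proves (i), and with it necessity in (ii) and (iii).

No single firm is insulated, so sufficiency in (ii) follows from Theorem 5.3(i). Sufficiency in (iii) is Theorem 5.5(iii). □

### 5.3 Managerial Implications

A firm can learn its whole demand function at the square-root rate without ever departing from its estimated best response. What it needs is a pattern of reactions that the data can tell apart from those of its rivals. The forecast horizon, which might look like a minor tuning choice, can supply that pattern.

The same observation bears on shared pricing software. In a symmetric market of substitutes, two non-experimenting firms with the same default horizon can hold estimates that understate their price sensitivity, fit the data, and raise every firm's revenue. This can happen even though both monitor all rival prices and every other firm experiments. Distinct horizons of at least $N$ rule it out, as long as one firm experiments.

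## 6 Conclusion

This paper asked which firms must dither in the pricing game of Stern and Birge. With constrained least squares and time-invariant forecasts, a set of experimenters guarantees learning exactly when it leaves no decoy, and the cumulative squared error then has order $\sqrt T$. Under a common forecast rule, it is enough to place an experimenter in every insulated set, and this is necessary when cross effects are weak. Under suitably different horizons, it is enough that every firm be reachable.

Two questions remain open. When a decoy exists, nondegenerate shocks and a full-dimensional parameter set might still let the firms escape it, and we have not determined whether or how fast this happens. We have also taken the set of experimenters and the horizons as given. Corollary 5.6 suggests that firms able to choose them might prefer to forecast alike.
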